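# Stable Local Reconstruction of Sparse Sums of Laplace Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a closed connected surface of negative curvature and let $\omega\subset X$ be any nonempty open set. We prove that every sum $f$ of $M$ Laplace eigenfunctions satisfies $\|f\|_{L^2(X)}\le (CM)^{2M}\|f\|_{L^2(\omega)}$, where $C$ depends only on $X$ and $\omega$. Neither the size of the eigenvalues nor their gaps enter. If all frequencies exceed a threshold that is exponential in $M$, the constant improves to $C^M$. At such high frequencies, $f$ can be approximated stably from noisy data on $\omega$ by solving scalar Prony problems along geodesics. These results hold in every dimension if a relatively compact open subset of $\omega$ controls quasimodes of logarithmic width. On arbitrary closed manifolds we obtain, for large and logarithmically separated frequencies, a Turán–Nazarov inequality with the sharp exponent $2M-1$.

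**Key words:** Sparse sums of eigenfunctions, generalized Prony method, Turán–Nazarov inequality, spectral inequalities, wave packets, negative curvature.

**Mathematics Subject Classification:** 58J50, 41A17, 35P20, 65D15, 93B07

## 1 Introduction

A signal with few terms can often be recovered from observations on a small part of its domain. The model case is the exponential sum

$$p(t)=\sum_{j=1}^M c_j\,\mathrm e^{\mathrm i\mu_jt},\qquad c_j\in\mathbb C,\ \mu_j\in\mathbb R. \tag{1.1}$$

Its theory rests on two facts. The first is algebraic: $p$ is annihilated by $P(-\mathrm i\,\mathrm d/\mathrm dt)$, where $P(z)=\prod_j(z-\mu_j)$ is the **Prony polynomial**, and this yields all parameters from $2M$ suitable values. The second is the Turán–Nazarov inequality [17]. There is an absolute constant $\Gamma_0\ge1$ such that, for every interval $I$ and every measurable $E\subset I$ of positive measure,

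$$\sup_I|p|\le\Big(\frac{\Gamma_0|I|}{|E|}\Big)^{M-1}\sup_E|p|. \tag{1.2}$$

Thus local data determine $p$ stably, and only the number of terms matters.

Peter and Plonka [18] extended the first fact to sums $f$ of $M$ eigenfunctions of a linear operator $\mathcal A$. They recover $f$ from the values $F(\mathcal A^kf)$, $0\le k<2M$, of a suitable functional $F$. For differential operators these values are local data. They left stabilization to future work. Stampfer and Plonka [19] later allowed functions of the operator and several functionals. Gilbert et al. [14] pointed out that the general method has no noise guarantee, and gave a robust algorithm for Jacobi transforms under a separation assumption.

Here we ask for the second fact. Let $X$ be a smooth closed connected Riemannian manifold of dimension $d$, and put $A=\sqrt{-\Delta}$. The eigenvalues of $A$ are called frequencies. We call $f$ **$M$-sparse** if

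$$f=\sum_{j=1}^Mv_j,\qquad Av_j=\lambda_jv_j, \tag{1.3}$$

where $v_j$ may be any element of its eigenspace. We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(X)$ and $L^2(\omega)$. For an open set $\omega$, the question is whether

$$\|f\|\le C(M)\,\|f\|_\omega\qquad\text{for all $M$-sparse } f. \tag{1.4}$$

The spectral inequality of Jerison and Lebeau [15] gives the constant $C\mathrm e^{C\max\lambda_j}$. On the round sphere this cannot be improved for general $\omega$, even if $M=1$. For hyperbolic surfaces, Dyatlov and Jin [11] proved (1.4) with $M=1$ and arbitrary nonempty $\omega$, using the fractal uncertainty principle [3]. Dyatlov, Jin and Nonnenmacher [12] extended this to all surfaces with Anosov geodesic flow, in particular to variable negative curvature. Their estimate covers quasimodes with $\|(A-\lambda)u\|\le c\|u\|/\log\lambda$ for small $c$. For large $c$, such quasimodes can concentrate on a closed geodesic [5, 13]. Bounds in terms of the number of summands are known for a different quantity, the density of the zero set [10].

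To our knowledge, (1.4) was open on negatively curved surfaces already for $M=2$. Suppose that two frequencies near $\lambda$ differ by $(\log\lambda)^{-1/2}$. Then $f$ is too poor a quasimode for [12], while an annihilating filter of bounded length loses a factor $(\log\lambda)^{1/2}$.

We prove (1.4) with $C(M)=(CM)^{2M}$ for every Anosov surface and every nonempty open set (Theorem 5.2). If all frequencies are at least a constant times $\mathrm e^M$, we obtain $C^M$. The proof uses only the quasimode estimate of [12], so it applies on any closed manifold where that estimate holds. Both bounds extend to functions that are only approximately annihilated by a Prony polynomial. As a consequence, at large $\lambda$, functions with spectrum in a window $[\lambda-w,\lambda+w]$ of bounded width satisfy $\|f\|\le C\lambda^{Cw}\|f\|_\omega$. This form of the bound is optimal when a geodesic stays away from $\omega$.

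The idea is to use the scheme of [18] with the group $\mathrm e^{\mathrm itA}$ and with wave packets as functionals. For each packet, $F(\mathrm e^{\mathrm itA}f)$ is a sum of the form (1.1). Up to a time of order $\log\lambda$, its value can be read from $f|_\omega$ whenever the geodesic of the packet is in $\omega$. These times form a fragmented set, but (1.2) depends only on their proportion. Sorting trajectories by this proportion is an idea from [1, 11]. Combining (1.2) with polynomial approximation goes back to Kovrijkine [16]. The new step is to apply (1.2) along each trajectory.

Section 2 contains an estimate for abstract self-adjoint operators, and Section 3 constructs the functionals it needs. In Section 4 we derive a Turán–Nazarov inequality on arbitrary closed manifolds. Section 5 proves the main theorem, and Section 6 gives a reconstruction algorithm.

## 2 Prony's method with partly accessible functionals

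Let $A$ be a self-adjoint operator with compact resolvent on a Hilbert space $H$, and let $U(t)=\mathrm e^{\mathrm itA}$. We say that $f$ has spectrum in $I$ if $f=\mathbf 1_I(A)f$.

We need (1.2) in quadratic form. The inequality $|p|^2\le 2|E|^{-1}\int_E|p|^2$ holds on at least half of $E$. Hence, with $\Gamma=2\Gamma_0$,

$$|p(s)|^2\le\Big(\frac{\Gamma|I|}{|E|}\Big)^{2M-1}\frac1{|I|}\int_E|p(t)|^2\,\mathrm dt,\qquad s\in I. \tag{2.1}$$

Summing over coordinates shows that (2.1) also holds for coefficients in a Hilbert space.

For real nodes $\mu_1,\dots,\mu_M$ and $\ell>0$, define the **truncated Prony polynomial**

$$b_\ell(z):=\prod_{k=1}^M\min\{1,\ell\,|z-\mu_k|\}. \tag{2.2}$$

It increases with $\ell$, and $b_{a\ell}\le a^Mb_\ell$ for $a\ge1$. If $f$ is $M$-sparse and the nodes are its frequencies, then $b_\ell(A)f=0$. In proofs we take the nodes distinct. All resulting norm inequalities extend to repeated nodes by continuity.

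**Lemma 2.1** *For $f\in H$, $T>0$ and distinct nodes, there are $w_k\in H$ such that $f^\sharp(t)=\sum_{k=1}^M\mathrm e^{\mathrm i\mu_kt}w_k$ satisfies*

$$\|U(t)f-f^\sharp(t)\|\le \mathrm e^M\|b_{T/M}(A)f\|,\qquad |t|\le T.$$

**Proof.** For an eigenvalue $z$, let $S=\{k:T|z-\mu_k|<M\}$ and $m=|S|$. Interpolate $x\mapsto\mathrm e^{\mathrm ixt}$ by a polynomial at the nodes $\mu_k$, $k\in S$, and let $p_z(t)$ be its value at $z$. Put $p_z=0$ if $m=0$. Then $p_z$ is a linear combination of the functions $\mathrm e^{\mathrm i\mu_kt}$. The Hermite–Genocchi formula gives

$$|\mathrm e^{\mathrm izt}-p_z(t)|\le\frac{T^m}{m!}\prod_{k\in S}|z-\mu_k|=\frac{M^m}{m!}\,b_{T/M}(z)\le\mathrm e^Mb_{T/M}(z).$$

Take the finite sum $f^\sharp(t)=\sum_zp_z(t)\mathbf 1_{\{z\}}(A)f$ and use the orthogonality of the eigenspaces. ∎

Let $Q$ be an orthogonal projection, where $Qf$ represents the observed part of $f$. Let $\Pi$ be a spectral projection of $A$, and let $B$ be a bounded operator. We consider finitely many functionals $F_\rho(u)=\langle u,g_\rho\rangle$, $\rho\in R$, with $\Pi g_\rho=g_\rho$. Each comes with a measurable set $E_\rho\subset[0,\tau]$ of accessible times. Put $R_t=\{\rho:t\in E_\rho\}$. We assume that, for some $\delta\ge0$, all $u\in H$ and all $t\in[0,\tau]$,

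$$\sum_{\rho\in R}|F_\rho(u)|^2\le\|\Pi u\|^2, \tag{A1}$$

$$\Big(\sum_{\rho\in R_t}|F_\rho(U(t)(1-Q)u)|^2\Big)^{1/2}\le\delta\|u\|, \tag{A2}$$

$$\|Bu\|\le\Big(\sum_{\rho\in R_t}|F_\rho(U(t)u)|^2\Big)^{1/2}+\delta\|u\|. \tag{A3}$$

By (A2) the accessible values are nearly determined by $Qu$, and by (A3) they control $Bu$. We introduce the proportions $\alpha_\rho=|E_\rho|/\tau$ and the seminorms

$$[u]_n:=\Big(\sum_{\rho\in R}\alpha_\rho^{\,n}\,|F_\rho(u)|^2\Big)^{1/2}.$$

**Theorem 2.2** *Assume (A1)–(A3), and let $T\ge\tau$. For all $f\in H$, all nodes $\mu_1,\dots,\mu_M$ and $|s|\le T$,*

$$[U(s)f]_{2M-1}\le\Big(\frac{2\Gamma T}{\tau}\Big)^{M-\frac12}\Big(\|\Pi Qf\|+\delta\|f\|+2\mathrm e^M\|b_{T/M}(A)\Pi f\|\Big). \tag{2.3}$$

*Moreover, for all $u\in H$,*

$$\Big(\frac1\tau\int_0^\tau\|BU(-t)u\|^2\,\mathrm dt\Big)^{1/2}\le[u]_1+\delta\|u\|. \tag{2.4}$$

**Proof.** 1. Apply Lemma 2.1 to $\Pi f$. Call the resulting sum $f^\sharp$, and put $\eta=\mathrm e^M\|b_{T/M}(A)\Pi f\|$. Each function $p_\rho(t)=F_\rho(f^\sharp(t))$ has the form (1.1). By (2.1) with $I=[-T,T]$ and $E=E_\rho$,

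$$\alpha_\rho^{2M-1}|p_\rho(s)|^2\le\Big(\frac{2\Gamma T}{\tau}\Big)^{2M-1}\frac1\tau\int_{E_\rho}|p_\rho(t)|^2\,\mathrm dt. \tag{2.5}$$

This is trivially true if $\alpha_\rho=0$.

2. Since $F_\rho\Pi=F_\rho$, we have

$$p_\rho(t)=F_\rho(U(t)Qf)+F_\rho(U(t)(1-Q)f)+F_\rho\big(f^\sharp(t)-U(t)\Pi f\big).$$

Therefore (A1) and (A2) give

$$\frac1\tau\sum_\rho\int_{E_\rho}|p_\rho|^2=\frac1\tau\int_0^\tau\sum_{\rho\in R_t}|p_\rho(t)|^2\,\mathrm dt\le\big(\|\Pi Qf\|+\delta\|f\|+\eta\big)^2.$$

Now sum (2.5) over $\rho$ and use $[U(s)f]_{2M-1}\le[f^\sharp(s)]_{2M-1}+\eta$. This proves (2.3).

3. Applied to $U(-t)u$, condition (A3) reads $\|BU(-t)u\|\le(\sum_{\rho\in R_t}|F_\rho(u)|^2)^{1/2}+\delta\|u\|$. Taking the quadratic mean over $t$ gives (2.4). ∎

The constant in (2.3) depends on the times only through $T/\tau$. We will take both $T$ and $\tau$ proportional to $\log\lambda$.

## 3 Wave packets as sampling functionals

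From now on $H=L^2(X)$ and $A=\sqrt{-\Delta}$. Let $\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(X)$ is large, and put $h=1/\lambda$. A quantity is $O(\lambda^{-\infty})$, or $O(h^\infty)$, if it is at most $C_\nu\lambda^{-\nu}$ for every $\nu$. Fix $\psi\in C_c^\infty((\frac14,4))$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac12,2]$, and put $\Sigma=\{(x,\xi)\in T^*X:\frac18\le|\xi|\le8\}$.

We use the standard semiclassical calculus [20, Chapter 14]. Let $\Psi$ be the class of operators $cI+\mathrm{Op}_h(a)+O(h^\infty)$, with $c$ bounded and $a$ in a bounded subset of $C_c^\infty(T^*X)$, uniformly in all parameters. These operators are uniformly bounded on $L^2$ and form an algebra with $[\Psi,\Psi]\subset h\Psi$. For $\chi\in C_c^\infty((0,\infty))$, the operator $\chi(hA)$ lies in $\Psi$. Its principal symbol is $\chi(|\xi|)$, and its full symbol is supported where $|\xi|\in\operatorname{supp}\chi$.

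Fix a finite atlas. A **packet** at $\rho=(y,\eta)$ is a function given in one chart by

$$\varphi(x)=h^{-d/4}\,\zeta\Big(\frac{x-y}{\sqrt h}\Big)\,\mathrm e^{\mathrm i\eta\cdot x/h},$$

where $y$ lies in a fixed compact part of the chart and $\zeta$ in a fixed bounded subset of $C_c^\infty(\mathbb R^d)$. Let $\gamma_\rho$ be the unit speed geodesic starting at $y$ in the direction $\eta$.

Packets are known to follow the classical flow for a logarithmic time [9, 4]. We include a proof of the version we need.

**Lemma 3.1** *There is $c_X\in(0,1]$, depending only on $X$, with the following property. For each fixed $r>0$, uniformly for packets $\varphi$ at $\rho\in\Sigma$ and for $|t|\le c_X\log\lambda$,*

$$\|U(-t)\psi(hA)\varphi\|_{\{x\,:\,\operatorname{dist}(x,\gamma_\rho(t))\ge r\}}=O(\lambda^{-\infty}).$$

**Proof.** 1. Choose a real $\psi_1\in C_c^\infty((0,\infty))$ with $\psi_1(s)=s$ near $[\frac18,8]$. Put $P_h=\psi_1(hA)$ and $u(t)=\mathrm e^{-\mathrm itP_h/h}\varphi$. Then $U(-t)\psi(hA)\varphi=\psi(hA)u(t)$. Let $\mathcal H$ be the Hamilton field of $\psi_1(|\xi|)$. Its trajectory $\rho_t$ through $\rho$ stays in $\Sigma$ and projects to $\gamma_\rho$.

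Take an embedding $\iota$ of $T^*X$ into a Euclidean space and a real $\chi\in C_c^\infty(T^*X)$ equal to $1$ near $\Sigma$. Put $z=(z_i)=(\chi,\chi\iota)$. For fixed $a\in C_c^\infty(T^*X)$ we can write

$$a-a(\rho_t)=\sum_ja_j\,(z_j-z_j(\rho_t)),$$

with $a_j$ uniformly bounded in $\mathbb C+C_c^\infty$. Near $\rho_t$ this is Taylor's formula. Away from $\rho_t$ one divides by $|z-z(\rho_t)|^2$, which is bounded below there.

2. Put $Y_i(t)=\mathrm{Op}_h(z_i)-z_i(\rho_t)$ and $\mathcal DY=\partial_tY+\frac{\mathrm i}h[P_h,Y]$. The principal symbol of $\mathcal DY_i$ is $\mathcal Hz_i-\mathcal Hz_i(\rho_t)$. By step 1,

$$\mathcal DY_i=\sum_jG_{ij}Y_j+hG_i,\qquad G_{ij},G_i\in\Psi,\qquad\sum_j\|G_{ij}\|\le\kappa,$$

where $\kappa\ge1$ depends only on $X$.

Apply the Leibniz rule to a product $Y_I=Y_{i_1}\cdots Y_{i_n}$ and move all coefficients to the left. Each commutation removes one factor $Y$ and gains a factor $h$. The terms that retain $n$ factors have coefficients of total norm at most $n\kappa$. All other terms have the form $h^kGY_J$ with $G\in\Psi$, $k\ge1$ and $|J|=n-k$. The derivative of $\mathrm e^{\mathrm itP_h/h}Y_Iu$ is $\mathrm e^{\mathrm itP_h/h}(\mathcal DY_I)u$. Hence $m_n(t)=\max_{|I|=n}\|Y_I(t)u(t)\|$ satisfies, for $t\ge0$,

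$$m_n(t)\le m_n(0)+\int_0^t\Big(n\kappa\,m_n+C_n\sum_{k=1}^nh^km_{n-k}\Big)\,\mathrm ds,$$

and similarly for $t\le0$.

3. In the chart of $\varphi$, the operators $x_j-y_j$ and $-\mathrm ih\partial_j-\eta_j$ map a packet at $\rho$ to $\sqrt h$ times a packet at $\rho$. By Taylor's formula, $Y_i(0)$ is locally a combination of these operators and of $hI$, with pseudodifferential coefficients of order zero. Moving the coefficients to the left gives $m_n(0)\le C_nh^{n/2}$. Gronwall's inequality and induction on $n$ now yield $m_n(t)\le C_n(\sqrt h\,\mathrm e^{\kappa|t|})^n$. With $c_X=1/(4\kappa)$ we obtain

$$m_n(t)\le C_nh^{n/4},\qquad|t|\le c_X\log\lambda.$$

4. Let $\chi_t\in C^\infty(X)$ vanish within distance $r/2$ of $\gamma_\rho(t)$ and equal $1$ at distance at least $r$, with derivatives bounded uniformly in $t$. The symbol of $G=\chi_t\psi(hA)$ vanishes on a neighborhood of $\rho_t$ of fixed size. Division by $|z-z(\rho_t)|^2$ gives $G=\sum_jG_j'Y_j+hG''$, where the symbols of $G_j',G''\in\Psi$ vanish on the same neighborhood. After $n$ repetitions,

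$$\|Gu(t)\|\le C_n\sum_{k=0}^nh^km_{n-k}(t)\le C_n'h^{n/4}.$$

Since $n$ is arbitrary, the assertion follows. ∎

**Proposition 3.2** *Let $\omega',\omega\subset X$ be open with $\overline{\omega'}\subset\omega$. For $\lambda\ge\lambda_0$ there are $O(\lambda^d)$ functionals $F_\rho$ and sets $E_\rho$ satisfying (A1)–(A3) with*

$$Q=\mathbf 1_\omega,\qquad\Pi=\Pi_\lambda:=\mathbf 1_{[\lambda/4,4\lambda]}(A),\qquad B=\mathbf 1_{\omega'}\,\psi^2(A/\lambda),$$

*$\tau=c_X\log\lambda\ge1$ and $\delta=\delta(\lambda)=O(\lambda^{-\infty})$.*

**Proof.** 1. Choose real smooth cutoffs $\chi_i$ subordinate to the atlas with $\sum\chi_i^2=1$, and let $D_i$ be the volume density in the $i$-th chart. Choose a real $\zeta_0\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\zeta_0(x-j)^2=1$. The nonzero functions among

$$(2\pi\sqrt h)^{-d/2}\,\chi_i(x)D_i(x)^{-1/2}\,\zeta_0\big(x/\sqrt h-j\big)\,\mathrm e^{\mathrm ik\cdot x/\sqrt h},\qquad j,k\in\mathbb Z^d,$$

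are packets $\varphi_\rho$ at $\rho=(\sqrt h\,j,\sqrt h\,k)$. We suppress the chart index. Parseval's identity for Fourier series gives $\sum_\rho|\langle u,\varphi_\rho\rangle|^2=\|u\|^2$.

Put $g_\rho=\psi(hA)\varphi_\rho$, and let $R$ consist of the $O(\lambda^d)$ indices with $\rho\in\Sigma$. Then (A1) holds. For $\rho=(y,\eta)\notin\Sigma$, integration by parts gives $\|g_\rho\|\le C_\nu h^\nu(1+|\eta|)^{-\nu}$ for every $\nu$. Writing $g_\rho^t=U(-t)g_\rho$, we therefore have, uniformly in $t$,

$$\psi^2(hA)u=\sum_{\rho\in R}\langle u,g_\rho^t\rangle\,g_\rho^t+O(\lambda^{-\infty})\|u\|. \tag{3.1}$$

Note that $\langle u,g_\rho^t\rangle=F_\rho(U(t)u)$.

2. Choose $r\in(0,1]$ such that the closed $2r$-neighborhood of $\omega'$ lies in $\omega$, and set

$$E_\rho=\{t\in[0,\tau]:\operatorname{dist}(\gamma_\rho(t),\omega')\le r\}.$$

For $t\in E_\rho$, Lemma 3.1 shows that $g_\rho^t$ is $O(\lambda^{-\infty})$ outside $\omega$. Since $|R|=O(\lambda^d)$, this gives (A2).

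For $t\in[0,\tau]\setminus E_\rho$, the function $g_\rho^t$ is $O(\lambda^{-\infty})$ on $\omega'$. On $\omega'$ we may thus restrict the sum in (3.1) to $R_t$. The dual form of (A1) is $\|\sum c_\rho g_\rho^t\|^2\le\sum|c_\rho|^2$, and (A3) follows. ∎

## 4 Sparse sums on arbitrary closed manifolds

The first application needs no assumption on the geodesic flow. It limits how far one eigenfunction can be cancelled on an open set by $M-1$ others.

**Theorem 4.1** *Let $\omega',\omega$ be open with $\overline{\omega'}\subset\omega$. Let $f$ be as in (1.3), with distinct frequencies in any order, $\lambda_1\ge\lambda_0$ and $\|v_1\|=1$. Put*

$$\sigma=\prod_{k=2}^M\min\Big\{1,\frac{|\lambda_k-\lambda_1|\log\lambda_1}{M}\Big\}.$$

*Then*

$$\sigma\,\|v_1\|_{\omega'}^{2M-1}\le C^M\big(\|f\|_\omega+\delta(\lambda_1)\|f\|\big),$$

*where $C$ depends only on $X$, and the function $\delta(\lambda)=O(\lambda^{-\infty})$ depends only on $X,\omega',\omega$. If any two frequencies differ by at least $1/\log\lambda_1$, the factor $\sigma$ can be omitted.*

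**Proof.** 1. Use Proposition 3.2 with $\lambda=\lambda_1$. Put $T=\log\lambda$ and $t_k=\min\{T/M,\,|\lambda_k-\lambda_1|^{-1}\}$. An annihilating filter isolates the first term,

$$v_1=\prod_{k=2}^M\frac{U(t_k)-\mathrm e^{\mathrm it_k\lambda_k}}{\mathrm e^{\mathrm it_k\lambda_1}-\mathrm e^{\mathrm it_k\lambda_k}}\;f.$$

The $k$-th denominator has modulus at least $t_k|\lambda_k-\lambda_1|/2$. Thus $v_1$ is a combination of vectors $U(s)f$, $0\le s\le T$, whose coefficients have total modulus at most $4^{M-1}/\sigma$. Put $n=2M-1$. Inequality (2.3) with the nodes $\lambda_k$ gives

$$\sigma\,[v_1]_n\le C^M(\|f\|_\omega+\delta\|f\|).$$

2. We have $\|BU(-t)v_1\|=\|v_1\|_{\omega'}$ for all $t$, so (2.4) gives $\|v_1\|_{\omega'}\le[v_1]_1+\delta$. Both $\|v_1\|_{\omega'}$ and $[v_1]_1$ are at most $1$. Hölder's inequality and (A1) give $[v_1]_1^n\le[v_1]_n$. Hence $\|v_1\|_{\omega'}^n\le[v_1]_n+n\delta$. Since $\sigma\le1\le\|f\|$, the inequality follows.

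3. Under the separation condition, the $k$-th nearest neighbor of $\lambda_1$ has distance at least $k/(2\log\lambda_1)$. Then $\sigma\ge(M-1)!/(2M)^{M-1}\ge(2\mathrm e)^{1-M}$, which can be absorbed in $C^M$. ∎

**Example 4.2** The exponent $2M-1$ cannot be lowered. On the circle take $f(x)=(2\pi)^{-1/2}\mathrm e^{\mathrm inx}(1-\mathrm e^{\mathrm ix})^{M-1}$, $\omega'=(-\varepsilon,\varepsilon)$ and $\omega=(-2\varepsilon,2\varepsilon)$. The term of frequency $n$ satisfies $\|v_1\|_{\omega'}=(\varepsilon/\pi)^{1/2}$, whereas $\|f\|_\omega\le(2\varepsilon)^{M-1/2}$. Let first $n\to\infty$ and then $\varepsilon\to0$.

## 5 Sparse sums without separation of the frequencies

Put $L(z)=\log(\mathrm e+z)$. We call an open set $\omega$ **admissible** if there are an open set $\omega'$ with $\overline{\omega'}\subset\omega$ and a constant $C_0\ge1$ such that

$$\|u\|\le C_0\big(\|u\|_{\omega'}+L(\mu)\,\|(A-\mu)u\|\big),\qquad\mu\ge0,\ u\in H^1(X). \tag{5.1}$$

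**Lemma 5.1** *If $X$ is a surface with Anosov geodesic flow, for instance a surface of negative curvature, then every nonempty open set is admissible.*

**Proof.** Choose a nonempty open $\omega'$ with $\overline{\omega'}\subset\omega$. Apply [12, Theorem 2] with $h=1/\mu$ and a cutoff $a(x)$ supported in $\omega'$. It states that, for all $\mu\ge\mu_0$ and $u\in H^2(X)$,

$$\|u\|\le C\|u\|_{\omega'}+C\,\frac{\log\mu}{\mu}\,\|(A^2-\mu^2)u\|.$$

We use this for $u_1=\mathbf 1_{[\mu-1,\mu+1]}(A)u$. Since $\|(A^2-\mu^2)u_1\|\le(2\mu+1)\|(A-\mu)u\|$ and $\|u-u_1\|\le\|(A-\mu)u\|$, we obtain (5.1) for $\mu\ge\mu_0$.

For $\mu\le\mu_0$, the function $u_1$ lies in a fixed finite sum of eigenspaces. If an element of this space vanishes on $\omega'$, so does each of its components, as one sees by applying polynomials in $\Delta$. By unique continuation it is zero. Hence $\|u_1\|\le C\|u_1\|_{\omega'}$, and (5.1) follows again. ∎

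In the main theorem, $b_L$ and $b_{L/M}$ denote the product (2.2) with $\ell=L(z)$ and $\ell=L(z)/M$. For admissible $\omega$, constants $C$ depend only on $X$ and $\omega$ unless other arguments are shown.

**Theorem 5.2** *Let $\omega$ be admissible, let $M\ge1$, and let $\mu_1,\dots,\mu_M$ be real.*

*(a) Every $f\in L^2(X)$ satisfies*

$$\|f\|\le(CM)^{2M}\big(\|f\|_\omega+\|b_L(A)f\|\big).$$

*(b) For each $K\ge1$ there is $\Lambda_K$, independent of $M$ and of the nodes, such that every $f$ with spectrum in $[\max\{\Lambda_K,\mathrm e^{M/K}\},\infty)$ satisfies*

$$\|f\|\le C^M\big(\|f\|_\omega+\|b_{L/M}(A)f\|\big).$$

*Here $C$ does not depend on $K$.*

*In particular, $\|f\|\le(CM)^{2M}\|f\|_\omega$ for all $M$-sparse $f$, and $\|f\|\le C^M\|f\|_\omega$ for $M$-sparse $f$ with spectrum as in (b).*

We first show that the packets with a fixed proportion of accessible times determine the high frequency part of any function. Take the functionals of Proposition 3.2. Fix an integer $N$ such that $T:=N\tau\ge\pi C_0L(4\lambda)$ for all $\lambda\ge\lambda_0$, and put $\theta=(120C_0)^{-2}$. Define

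$$J_\lambda u:=\big(F_\rho(U(k\tau)u)\big)_{|k|\le N,\ \alpha_\rho\ge\theta},$$

with the Euclidean norm. Sums over $\lambda$ will run through $\Lambda,2\Lambda,4\Lambda,\dots$. We have $\sum_\lambda\|\Pi_\lambda u\|^2\le5\|u\|^2$ and $\delta_*(\Lambda):=(\sum_\lambda\delta(\lambda)^2)^{1/2}=O(\Lambda^{-\infty})$.

**Lemma 5.3** *Let $\omega$ be admissible. For all sufficiently large $\Lambda$ and all $u\in L^2(X)$,*

$$\|\mathbf 1_{[\Lambda,\infty)}(A)u\|\le3C_0\Big(\sum_\lambda\|J_\lambda u\|^2\Big)^{1/2}+\frac18\|u\|.$$

**Proof.** 1. We pass from (5.1) to time averages by the usual Fourier argument, see [6]. Let $v$ have spectrum in $[0,4\lambda]$. For such vectors, (5.1) holds for all real $\mu$ with $L(4\lambda)$ in place of $L(\mu)$. Indeed, moving $\mu$ to the nearest point of $[0,4\lambda]$ decreases $\|(A-\mu)v\|$.

Put $w(t)=\cos(\frac{\pi t}{2T})U(t)v$ for $|t|\le T$, and $w(t)=0$ otherwise. Apply this form of (5.1) to the Fourier transform $\hat w(\mu)$. Plancherel's theorem gives

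$$\sqrt T\,\|v\|\le C_0\Big(\int_{-T}^T\|U(t)v\|_{\omega'}^2\,\mathrm dt\Big)^{1/2}+\frac{\pi C_0L(4\lambda)}{2\sqrt T}\,\|v\|.$$

The last term is at most half of the left side. Thus

$$\|v\|^2\le\frac{4C_0^2}{T}\int_{-T}^T\|U(t)v\|_{\omega'}^2\,\mathrm dt.$$

2. Take $v=\psi^2(A/\lambda)u$, so that $\|U(t)v\|_{\omega'}=\|BU(t)u\|$. Split $[-T,T]$ into the $2N$ intervals $[(k-1)\tau,k\tau]$, and apply (2.4) to $U(k\tau)u$ on each. This gives

$$\|\mathbf 1_{[\lambda,2\lambda)}(A)u\|\le\|v\|\le3C_0\Big(\max_{|k|\le N}[U(k\tau)u]_1+\delta(\lambda)\|u\|\Big).$$

Separating the indices with $\alpha_\rho<\theta$, we get $[U(k\tau)u]_1\le\|J_\lambda u\|+\sqrt\theta\,\|\Pi_\lambda u\|$. Now take the $\ell^2$-norm over $\lambda$. The error terms add up to at most $3C_0(\sqrt{5\theta}+\delta_*(\Lambda))\|u\|$, which is at most $\|u\|/8$ for large $\Lambda$. ∎

**Proof of Theorem 5.2.** 1. *High frequencies.* By definition,

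$$\|J_\lambda f\|\le\sqrt{2N+1}\;\theta^{\frac12-M}\max_{|k|\le N}[U(k\tau)f]_{2M-1}.$$

We apply (2.3), where $T/\tau=N$ is constant. For $z\ge\lambda/4$ we have $T\le CL(z)$, and hence $b_{T/M}(z)\le C^Mb_{L/M}(z)$. It follows that

$$\|J_\lambda f\|\le C^M\big(\|\Pi_\lambda Qf\|+\|\Pi_\lambda b_{L/M}(A)f\|+\delta(\lambda)\|f\|\big).$$

Insert this into Lemma 5.3. The last terms contribute $C^M\delta_*(\Lambda)\|f\|$. If $M\le K\log\Lambda$, then $C^M\le\Lambda^{K\log C}$, so this contribution is at most $\|f\|/8$ once $\Lambda\ge\Lambda_K$. We have shown that, for $\Lambda\ge\max\{\Lambda_K,\mathrm e^{M/K}\}$ and all $f$,

$$\|\mathbf 1_{[\Lambda,\infty)}(A)f\|\le C^M\big(\|f\|_\omega+\|b_{L/M}(A)f\|\big)+\tfrac14\|f\|. \tag{5.2}$$

This proves (b).

2. *Low frequencies.* We claim that, for every $\Lambda\ge0$ and all $f$,

$$\|\mathbf 1_{[0,\Lambda]}(A)f\|\le(CL(\Lambda))^{2M}\big(\|f\|_\omega+\|b_{L(\Lambda)/M}(A)f\|\big)+\tfrac14\|f\|. \tag{5.3}$$

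Let $T_1=C_1L(\Lambda)$, with $C_1\ge1$ to be chosen. Put $v(t)=\mathbf 1_{\omega'}\cos(tA)f$ and $S=\sup_{|t|\le T_1}\|v(t)\|$. With $r$ as in Proposition 3.2, finite propagation speed gives $\|v(t)\|\le\|f\|_\omega$ for $|t|\le r$.

By Lemma 2.1, the function $v$ differs on $[-T_1,T_1]$ by at most $\eta=\mathrm e^M\|b_{T_1/M}(A)f\|$ from $\frac12\mathbf 1_{\omega'}(f^\sharp(t)+f^\sharp(-t))$. This is an exponential sum with at most $2M$ terms. Hence (2.1) with $E=[-r,r]$ yields

$$S\le(\Gamma T_1/r)^{2M}\big(\|f\|_\omega+2\eta\big). \tag{5.4}$$

Let $\Phi(s)=(\frac{\sin(s/2)}{s/2})^2$ be the Fejér kernel, and put

$$q_\mu(z):=\Phi(T_1(z-\mu))+\Phi(T_1(z+\mu))=2\int_{-1}^1(1-|t|)\,\mathrm e^{\mathrm iT_1t\mu}\cos(T_1tz)\,\mathrm dt.$$

Plancherel's theorem gives $\int_{\mathbb R}\|q_\mu(A)f\|_{\omega'}^2\,\mathrm d\mu\le17S^2/T_1$. Since $\Phi\ge0$ everywhere and $\Phi\ge\frac12$ on $[-1,1]$,

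$$\int_0^{\Lambda+1}q_\mu(z)^2\,\mathrm d\mu\ge\frac1{4T_1},\qquad0\le z\le\Lambda.$$

Since $|z-\mu|\le z+\mu$ for $z,\mu\ge0$,

$$\int_0^\infty(z-\mu)^2q_\mu(z)^2\,\mathrm d\mu\le\frac2{T_1^3}\int_{\mathbb R}s^2\Phi(s)^2\,\mathrm ds,\qquad z\ge0,$$

and the last integral is finite. Apply (5.1) to $q_\mu(A)f$ and take the $L^2$-norm over $0\le\mu\le\Lambda+1$. The three bounds give

$$\|\mathbf 1_{[0,\Lambda]}(A)f\|\le CS+\frac{CL(\Lambda)}{T_1}\|f\|,$$

with $C$ independent of $C_1$. Choosing $C_1$ large and using (5.4), we obtain (5.3).

3. Take $K=1$ and $\Lambda=\max\{\Lambda_1,\mathrm e^M\}$. Then $L(\Lambda)\le CM$. Consequently $b_{L(\Lambda)/M}\le C^Mb_L$, and clearly $b_{L/M}\le b_L$. Adding (5.2) and (5.3) and absorbing $\frac12\|f\|$ proves (a). For sparse $f$, we choose its frequencies as nodes. ∎

Repeated nodes play the role that generalized eigenfunctions have in [18]. They allow us to replace single frequencies by spectral windows, however many eigenvalues these contain.

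**Corollary 5.4** *Let $\omega$ be admissible.*

*(i) Let $w_0>0$, and let $\lambda$ be large in terms of $w_0$. If $0\le w\le w_0$ and $f$ has spectrum in $[\lambda-w,\lambda+w]$, then $\|f\|\le C\lambda^{Cw}\|f\|_\omega$.*

*(ii) Let $n\ge1$ and $W>0$. If $f$ has spectrum in the union of the windows $\{z:|z-\nu_i|\le W/L(\nu_i)\}$, $i=1,\dots,n$, then $\|f\|\le C(n,W)\|f\|_\omega$, uniformly in $\nu_1,\dots,\nu_n\ge0$.*

**Proof.** (i) Let $C\ge1$ be the constant of Theorem 5.2(b). Take $M=\lfloor4Cw\log\lambda\rfloor+1$ nodes equal to $\lambda$. Part (b) applies with $K$ depending on $w_0$. On the window we have $b_{L/M}\le(2w\log\lambda/M)^M\le(2C)^{-M}$. Thus $\|f\|\le2C^M\|f\|_\omega$.

(ii) On the $i$-th window, $L(z)|z-\nu_i|\le W':=W(1+W)$. Use each $\nu_i$ as a node $q$ times, so that $M=nq$. The term containing $b_{L/M}$ in (5.2) is then at most $(C^nW'/q)^q\|f\|$. Fix $q$ so that this is at most $\|f\|/8$, and fix $\Lambda=\max\{\Lambda_1,\mathrm e^{nq}\}$.

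In (5.3) use each node $q'$ times instead. The corresponding term is at most $((CL(\Lambda))^{2n}WL(\Lambda)/q')^{q'}\|f\|$, which is at most $\|f\|/8$ for large $q'$. Adding the two inequalities gives $\|f\|\le C(n,W)\|f\|_\omega+\frac34\|f\|$. ∎

**Example 5.5 Sharpness of the exponential constant**

Suppose that a complete geodesic keeps a positive distance from $\omega$. We average a packet in time, as in [5, 13]. Let $\varphi$ be a normalized packet at a unit covector of this geodesic, and put $g=\psi(hA)\varphi=\varphi+O(\lambda^{-\infty})$. By Lemma 3.1, $\|U(t)g\|_\omega=O(\lambda^{-\infty})$ for $|t|\le\tau$.

Let $\mathrm e/\tau\le w\le w_0$ and $n=\lfloor w\tau/\mathrm e\rfloor$. Let $\beta$ be the $n$-fold convolution power of $\mathbf 1_{[-w/n,w/n]}$. Then $f_\mu=\beta(A-\mu)g$ has spectrum in $[\mu-w,\mu+w]$. For $Z=\omega$ and for $Z=X$,

$$\int_{\mathbb R}\|f_\mu\|_Z^2\,\mathrm d\mu=\frac1{2\pi}\int_{\mathbb R}|\hat\beta(t)|^2\,\|U(t)g\|_Z^2\,\mathrm dt.$$

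In the variable $s=wt/n$, the weight $|\hat\beta|^2$ is proportional to $(\sin s/s)^{2n}$. This function has integral at least $n^{-1/2}$. The range $|t|\ge\tau$ lies in $|s|\ge\mathrm e$ and contributes at most $2\mathrm e^{1-2n}$. Hence, for large $\lambda$, some $f_\mu\ne0$ satisfies

$$\|f_\mu\|_\omega\le C\mathrm e^{-n/2}\|f_\mu\|\le C'\lambda^{-cw}\|f_\mu\|,\qquad c=\frac{c_X}{2\mathrm e}.$$

Necessarily $\lambda/5\le\mu\le5\lambda$. So Corollary 5.4(i) is optimal up to the value of $C$.

Now fix a large $M$, take $w=M/(8\log\lambda)$, and use $M$ nodes equal to $\mu$. Then $b_{L/M}\le4^{-M}$ on the window, and $\|f_\mu\|_\omega\le C'\mathrm e^{-cM/8}\|f_\mu\|$. Therefore $C^M$ in the inequality of Theorem 5.2(b) cannot be replaced by $\mathrm e^{o(M)}$.

**Remarks 5.6** 1. The functions in Example 5.5 need not be $M$-sparse. We do not know the best growth of $C(M)$ in (1.4) on negatively curved surfaces. In particular, we do not know whether $C^M$ suffices without a lower bound on the frequencies.

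2. For sparse sums with frequencies at most $\Lambda$, inequality (5.3) alone gives the constant $(CL(\Lambda))^{2M}$. The wave packets are what remove the dependence on $\Lambda$.

## 6 Recovery from noisy local data

Let $\omega$ be admissible. By Theorem 5.2, any two $M$-sparse sums satisfy

$$\|f-f'\|\le(CM)^{4M}\|f-f'\|_\omega. \tag{6.1}$$

So every $M$-sparse sum that fits the data on $\omega$ is accurate on all of $X$. A direct search for such a sum would run through all $M$-element sets of frequencies. At high frequencies, our proof replaces this search by scalar problems whose number does not depend on $M$.

Let $\Lambda$ be as large as Lemma 5.3 requires, and let $V$ be the space of functions with spectrum in $[\Lambda,\Lambda']$.

**Algorithm 6.1 (Reconstruction of $f$ in (1.3) from data on $\omega$)**

**Input:** $M$, $\Lambda$, $\Lambda'$, a noise level $\varepsilon>0$, and data $y\in L^2(\omega)$, extended by zero.

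**Preprocessing:** For $\lambda=\Lambda,2\Lambda,4\Lambda,\ldots$ with $\lambda\le4\Lambda'$, construct $g_\rho$ and $E_\rho$ as in Proposition 3.2. Keep the pairs $(\lambda,\rho)$ with $\alpha_\rho\ge\theta$. Their number $n$ is $O((\Lambda')^d)$.

1. For each pair, compute $y_\rho(t)=\langle y,U(-t)g_\rho\rangle$ for $t\in E_\rho$.
2. For each pair, find a sum $p_\rho$ of the form (1.1) for which $\int_{E_\rho}|p_\rho-y_\rho|^2$ is within $\varepsilon^2/n$ of its infimum.
3. Find $\tilde f\in V$ by minimizing the linear least squares functional
$$\sum_{(\lambda,\rho)}\ \sum_{|k|\le N}\big|F_\rho(U(k\tau)\tilde f)-p_\rho(k\tau)\big|^2,\qquad\tau=c_X\log\lambda.$$

**Output:** $\tilde f$.

**Theorem 6.2** *Let $\omega$ be admissible and $\Lambda$ sufficiently large. If $f\in V$ is $M$-sparse and $\|y-f\|_\omega\le\varepsilon$, then*

$$\|\tilde f-f\|\le C^M\big(\varepsilon+\delta_*(\Lambda)\|f\|\big),\qquad\delta_*(\Lambda)=O(\Lambda^{-\infty}).$$

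*Neither $C$ nor $\delta_*$ depends on $M$, on $\Lambda'$ or on the gaps between the frequencies.*

**Proof.** 1. The exact function $f_\rho(t)=F_\rho(U(t)f)$ is a competitor in step 2. Hence

$$\int_{E_\rho}|p_\rho-f_\rho|^2\le4\int_{E_\rho}|y_\rho-f_\rho|^2+\frac{2\varepsilon^2}n.$$

For each $\lambda$, conditions (A1) and (A2) give

$$\frac1\tau\sum_\rho\int_{E_\rho}|y_\rho-f_\rho|^2\le\big(\|\Pi_\lambda(y-Qf)\|+\delta(\lambda)\|f\|\big)^2.$$

2. The difference $p_\rho-f_\rho$ has at most $2M$ terms, and $|E_\rho|\ge\theta\tau$. By (2.1),

$$|p_\rho(k\tau)-f_\rho(k\tau)|^2\le\Big(\frac{2\Gamma N}\theta\Big)^{4M-1}\frac1\tau\int_{E_\rho}|p_\rho-f_\rho|^2,\qquad|k|\le N.$$

Let $\mathbf p$ be the vector of all values $p_\rho(k\tau)$, and let $J=(J_\lambda)_{\lambda\le4\Lambda'}$. Summation gives $\|\mathbf p-Jf\|\le C^M(\varepsilon+\delta_*(\Lambda)\|f\|)$.

3. The vector $J\tilde f$ is the orthogonal projection of $\mathbf p$ onto $JV$, so $\|J(\tilde f-f)\|\le\|\mathbf p-Jf\|$. On $V$ we have $J_\lambda=0$ for $\lambda>4\Lambda'$. Lemma 5.3 therefore gives $\|u\|\le4C_0\|Ju\|$ for $u\in V$, and we take $u=\tilde f-f$. ∎

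**Remarks 6.3** 1. Suppose that the $\lambda_j$ are distinct and that each $\|v_j\|$ exceeds twice the bound in Theorem 6.2. Then the $M$ largest eigenspace components of $\tilde f$ identify the active frequencies exactly, however close they are.

2. Step 2 is the classical problem of fitting a scalar exponential sum. Only a good fit is required, not accurate frequencies. For gap-free fitting on intervals see [8, 7]. We do not analyze the arithmetic cost of this step on the sets $E_\rho$.

3. Few local measurements suffice for stable determination. Suppose that $f$ and $f'$ are combinations of $M$ out of $n\ge2M$ fixed eigenfunctions. Then $(f-f')|_\omega$ lies in one of $\binom n{2M}$ subspaces of dimension at most $2M$. With high probability, a Gaussian random map with $O(M\log(\mathrm en/M))$ rows preserves norms on all these subspaces up to a factor $2$ [2]. By (6.1), that many integrals against test functions supported in $\omega$ determine $f$ with stability constant $2(CM)^{4M}$.
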